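# Bounded Memory Cannot Guarantee a Speedup over Lazy Simulated Annealing in Wireless Networks with Message Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed simulated annealing (SA), one link at a time tests a new power level and decides from the reports of its neighbors. The lazy algorithm acts only if every report arrives, which happens with some probability $q_*$. Kwak and Shroff proposed a rapid algorithm that also acts on partial reports. They proved it optimal when $q_*>0$ and observed speedups in simulation. We study the limits of both findings for on/off links with unknown channel gains.

First, take any randomized, time-varying rule in which a link has a fixed number of memory states and changes state only when selected. For every $\varepsilon\in(0,1)$ and all large sizes, we construct $n$-link networks on which this rule needs $n\ln n/(q_*+\varepsilon)$ slots to find the optimum, while the lazy algorithm needs at most $(1+\varepsilon)n\ln n/q_*$. The rates in these networks lie on a grid whose fineness depends on the memory size, the degree and $\varepsilon$.

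Second, suppose that all links have the same weight and the same drop law. Then a memoryless annealing-optimal rule exists if and only if two deliverable sets of reports together cover the neighborhood.

## I. Introduction

Simulated annealing [1] turns a network-wide optimization problem into a sequence of local decisions. To judge a trial power level, a link only needs to know how the trial changed its own rate and the rates of its neighbors. These numbers travel over the wireless channel, and some are lost.

The lazy SA (LSA) algorithm discards every slot in which a report is missing. If $d$ reports are dropped independently with probability $p$, it uses a fraction $(1-p)^d$ of its slots. To recover the others, Kwak and Shroff [2] introduced the rapid SA (RSA) algorithm, which replaces a missing report by a lower bound. They proved that RSA converges to the optimum, provided that complete receptions have positive probability. Their evidence that it converges faster is numerical.

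This leaves two questions. Can RSA, or a better use of partial reports, be guaranteed to outrun LSA? And are complete receptions needed for optimality? The second question matters when a slot has room for fewer reports than a link has neighbors.

We consider on/off links that do not know the channel gains, and make the following contributions.

1. We prove that no rule with bounded memory, in which only the selected link changes state, can guarantee a speedup over LSA by any fixed factor larger than one. On our networks the slowdown $(1-p)^{-d}$ is tight, including the leading constant. The rule need not be reversible or preserve any distribution.
2. We give a memoryless algorithm that is optimal whenever each neighborhood is the union of two deliverable sets. It needs neither complete receptions nor bounds on the missing reports.
3. We prove that if no neighborhood is such a union and the weights are equal, then no memoryless rule is optimal, however it varies with time.

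Section II reviews related work and Section III gives the model. Section IV describes the test networks. Sections V and VI treat speed and optimality. Section VII discusses the scope of the results, and Section VIII concludes. The proofs are in the Appendix.

## II. Related Work

Gibbs sampling and annealing underlie CSMA scheduling [3] and distributed power control [4]. Kwak and Shroff [2] added message drops to this setting. Recently, Akyol and Vasconcelos [5] studied related learning dynamics in which the actions of neighbors are observed over noisy links. These works analyze particular algorithms, whereas our lower bounds apply to a whole class.

The closest lower bound we know is due to Zhang, Cooper and De Sa [6]. They bound the number of energy terms that a minibatch Metropolis–Hastings method must read in order to keep a given fraction of the spectral gap. Their method must be stateless and must preserve the target distribution exactly. RSA does not preserve it, so that argument does not apply. Our speed bound assumes neither property. In a different problem, learning from examples with erased coordinates, waiting for complete examples is optimal in some regimes, up to constants in the exponent [7].

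Memory can replace communication. The dynamics of Marden, Young and Pao [8] and of Menon and Baras [9] store a benchmark payoff and, under connectivity assumptions, optimize welfare with no messages or one-bit messages. A clock is also powerful, since a time-varying machine with a few states can test hypotheses with vanishing error [10], [11]. For these reasons our speed bound allows both a clock and a finite memory.

We borrow several tools. Chandra, Furst and Lipton [12] used Gallai's theorem to confuse observers who each miss one coordinate, and Lemma 2 uses their argument. The choice of scale in Lemma 1 is the increment argument of regularity lemmas; see [13] for a version for words. Factoring an acceptance ratio is familiar from delayed acceptance [14], and the convergence proof for Theorem 2 follows Holley and Stroock [15].

## III. Preliminaries

### A. System model and objective

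**Network model.** We use the SINR model of [2] with two power levels and unit noise. There are $n$ links, and a configuration is $\mathbf x\in\{0,1\}^n$. Link $i$ has the objective

$$
f_i(\mathbf x)=w_i\ln\Big(1+\frac{g_{ii}x_i}{1+\sum_{j\ne i}g_{ji}x_j}\Big).
$$

The neighbor set $N_i$ lists the other links that $i$ may disturb. The gains are arbitrary nonnegative numbers with $g_{ij}=0$ for $j\notin N_i\cup\{i\}$. We write $\mathcal X^*$ for the set of maximizers of $f=\sum_i f_i$. More generally, objectives are *local* if $f_j$ does not depend on $x_i$ whenever $j\notin N_i\cup\{i\}$.

**Slots and drops.** In each slot a link $i$ is picked uniformly at random and tests its other power level. Each $j\in N_i\cup\{i\}$ measures the resulting change $\Delta_j$ of $f_j$. Link $i$ receives the reports $(\Delta_j)_{j\in S}$, where $S\subseteq N_i$ has probability $q_{i,S}$, independently of the past. It then makes its decision. We call $S$ *deliverable* if $q_{i,S}>0$, and we call the reception *complete* if $S=N_i$. The configuration after slot $t$ is $X(t)$.

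### B. Decision rules

**Definition 1.** In an *$s$-state rule*, the state of a link consists of its power level and a register with $s$ possible values. Only the picked link $i$ changes state. It draws its new state from a distribution that may depend arbitrarily on $t$, on its register and on its *view*

$$
\big(i,\ x_i,\ \Delta_i,\ S,\ (\Delta_j)_{j\in S}\big).
$$

The rule and its initial state may depend on the neighbor sets, weights and drop laws, but not on the gains. The rule is *memoryless* if $s=1$.

LSA accepts the trial with probability $\min\{1,e^{\beta\Delta}\}$ after a complete reception, where $\Delta=\Delta_i+\sum_{j\in N_i}\Delta_j$. Otherwise it rejects. RSA uses the same formula in every slot, with each missing $\Delta_j$ replaced by a lower bound. The default bounds in [2] are $-w_jc^{\max}$ for switching on and $0$ for switching off, where $c^{\max}$ bounds the rates. LSA, and RSA with any bounds that do not depend on the gains, are memoryless rules for every schedule $\beta(t)$.

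**Definition 2** (after [2]). A rule is *annealing-optimal* if, for every choice of gains,

$$
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\{X(t)\in\mathcal X^*\}=1 .
$$

## IV. The Test Networks and the Challenge

### A. Stars

Give all links the same weight, and choose the unit of the objective so that this weight is an integer $K$. A *star* consists of a hub $i$, a value $r\in(0,K]$ and an integer loss $y_j\in[0,K)$ for each leaf $j\in N_i$. Its gains are

$$
g_{ii}=e^{r/K}-1,\qquad g_{jj}=e-1,\qquad g_{ij}=\frac{e-1}{e^{1-y_j/K}-1}-1,
$$

and all its other cross gains are zero. Every rate is then at most $1$, and

$$
f_i=r\,x_i,\qquad f_j=x_j\,(K-y_jx_i).\tag{1}
$$

Write $|y|=\sum_j y_j$. If $|y|\ne r$, the optimum is unique: all leaves are on, and the hub is on exactly when $|y|<r$.

### B. The challenge with partial reports

A star has no local optimum in which SA could be trapped. The only difficulty is to compare $|y|$ with $r$. Suppose that all links are on, all losses are positive and $|y|=r+\frac12$. With its default bounds, RSA sees switching off the hub as an improvement only after a complete reception. It therefore gains nothing here.

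Other rules have more options. They can gamble on partial information, or add the losses digit by digit with the help of the clock. They can even store data in the power levels of the leaves, because a silent leaf reports zero. A lower bound must exclude all of these strategies.

## V. The Limit on Computational Speed

Fix $d\ge2$ and a drop law $(q_S)_{S\subseteq[d]}$, and put $q_*=q_{[d]}$. Let $\mathcal F(B,R)$ be the set of networks made of $B$ disjoint stars with $d$ leaves each, so that $n=B(d+1)$. Every star has $K=R+1$, $r=R-\frac12$ and its own loss vector in $\{0,\dots,R\}^d$. Hubs receive reports according to $q$, and leaves have empty neighbor sets.

**Proposition 1.** Let $q_*>0$ and $\varepsilon>0$. Run LSA, or RSA with any valid lower bounds, at $\beta=4\ln n$ on a network in $\mathcal F(B,R)$. Then the configuration in slot $\lceil(1+\varepsilon)\,n\ln n/q_*\rceil$ is optimal with probability $1-o(1)$ as $B\to\infty$, uniformly in $R$, the network and the initial configuration.

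Our main result is a matching lower bound.

**Theorem 1.** For all $d\ge2$, $s\ge1$ and $\varepsilon\in(0,1)$ there are $R$ and $B_0$ with the following property. For every drop law, every $B\ge B_0$ and every $s$-state rule, some network in $\mathcal F(B,R)$ satisfies

$$
\mathbb P\Big\{X(t)\in\mathcal X^*\text{ for some }t\le\frac{n\ln n}{q_*+\varepsilon}\Big\}\le\exp\big(-n^{\varepsilon/7}\big).
$$

Without drops, the worst-case time on these networks is thus $n\ln n$ to leading order. With drops it is $1/q_*$ times larger, and LSA already attains this value. For independent drops the factor is $(1-p)^{-d}$.

The proof has two ideas. First, a given star is picked in only a small share of the slots, so with some probability it is stalled for a short period. A few well-placed stalls steer it to a final state that depends only on a coarse *signature* of its transition probabilities. The steering costs an arbitrarily small amount in the exponent, and the number of signatures does not depend on the time horizon.

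Second, in the absence of a complete reception, every step ignores some coordinate of $y$. Gallai's theorem then gives two loss vectors with the same signature and opposite optima. Partial reports therefore contribute almost nothing to the exponential rate at which the worst-case error of a star decays. That rate determines when the last of the $B$ stars becomes correct.

## VI. The Limit on Optimality

### A. Proposed solution: split SA (SSA) algorithm

Although complete receptions determine the worst-case speed, they are not needed for convergence.

**Definition 3.** Link $i$ is *two-covered* if $N_i=S\cup S'$ for some deliverable sets $S$ and $S'$, possibly equal.

The assumption of [2] is the case $S=S'=N_i$. For a two-covered link, fix a partition $N_i=A_i\cup A_i'$ with $A_i\subseteq S$ and $A_i'\subseteq S'$. Detailed balance constrains only the ratio of the probabilities of a move and its reverse. So the neighbors in $A_i$ can be consulted when switching on, and those in $A_i'$ when switching off.

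> **Algorithm 1: Split SA (at link $i$ in slot $t$, with $\beta(t)=\sqrt{\ln t}$)**
>
> **Message input:** $S$ and $(\Delta_j)_{j\in S}$.
>
> **Decision phase:**
> 1. If $x_i=0$ and $A_i\subseteq S$, set $D=\Delta_i+\sum_{j\in A_i}\Delta_j$.
> 2. If $x_i=1$ and $A_i'\subseteq S$, set $D=\sum_{j\in A_i'}\Delta_j$.
> 3. If $D$ was set, switch with probability $\min\{1,\,t^{-1/2}e^{\beta(t)D}\}$. Otherwise keep $x_i$.

### B. Optimality

**Theorem 2.** If every link is two-covered, then under SSA we have $\mathbb P\{X(t)\in\mathcal X^*\}\to1$ for all local objectives. In particular, SSA is annealing-optimal.

One might hope to continue with covers by three or more sets. To see the obstacle, take a hub with value $3$ and three leaves with losses in $\{0,2\}$, of which it hears one per slot. Every report is consistent with both optimal decisions. Any move that repairs one network therefore damages another. The next theorem extends this to arbitrary drop laws, and to rules that use the leaves as storage.

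**Theorem 3.** Fix the neighbor sets, the drop laws and equal weights, and suppose that no link is two-covered. There are a finite set $\mathcal G$ of gain matrices and a constant $c_0>0$ such that, for every memoryless rule and every $t\ge0$,

$$
\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\mathbb P_g\{X(t)\notin\mathcal X^*\}\ge c_0 .
$$

If $\mathcal G$ may consist of arbitrary local objectives, the same holds as soon as one link is not two-covered.

**Corollary 1.** Suppose that all links have the same weight, the same number $d$ of neighbors and the same drop law on $[d]$. A memoryless annealing-optimal rule exists if and only if two deliverable sets cover $[d]$.

This follows from Theorem 2 and from averaging Theorem 3 over $t$.

### C. Examples

If each slot delivers a uniformly random set of $k$ reports, the condition of Corollary 1 is $2k\ge d$.

In general, the number of delivered reports does not decide the question. Identify the neighbors with the $d=u^2+u+1$ points of a projective plane, and drop the $u+1$ reports on a uniformly random line. Every slot delivers all but about $\sqrt d$ reports. Yet any two lines meet, so no memoryless rule is annealing-optimal.

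Finally, RSA with its default bounds fails whenever some link $i$ has $q_{i,N_i}=0$. Take zero cross gains and equal weights $w$, and let link $i$ have rate $c^{\max}/3$. It accepts switching on with probability at most $e^{-2\beta wc^{\max}/3}$, and switching off with probability $e^{-\beta wc^{\max}/3}$. If it starts silent, its probability of being on never exceeds $1/2$. So SSA is optimal for strictly more drop laws.

## VII. Discussion

Theorem 1 concerns worst-case guarantees for finding the exact optimum. The resolution $R$ comes from a Ramsey theorem and is enormous, and the competing configurations can be very close in value. The theorem is therefore consistent with the gains simulated in [2]. It does not address the asymptotic variance conjecture made there.

The resolution must grow with the memory. With $(R+1)^d$ states, a hub can store the last loss reported by each leaf and decide from their sum, while each leaf switches on when picked. Under independent drops, the proof of Proposition 1 then gives $(1+\varepsilon)n\ln n/(1-p)$ slots. A designer who wants a guaranteed gain on these networks should thus store reports, since changing the acceptance formula cannot provide one.

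Our lower bounds do not cover links that update their registers when they are not picked. We also leave open the exact condition for SINR networks in which only some links are two-covered. We make no claim about the speed of SSA.

## VIII. Conclusion

For on/off links with unknown gains, partial reports extend the range of drop laws under which annealing finds the optimum. With equal weights and a common drop law, the exact boundary for memoryless rules is a cover by two deliverable sets. Partial reports do not, however, give any $s$-state rule a guaranteed constant-factor speedup over waiting for a complete reception.

## References

[1] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. *Science*, 220, 1983.

[2] J. Kwak and N. B. Shroff. Simulated annealing for optimal resource allocation in wireless networks with imperfect communications. arXiv:1809.03032, 2018.

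[3] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Netw.*, 18, 2010.

[4] S. Borst, M. Markakis, and I. Saniee. Distributed power allocation and user assignment in OFDMA cellular networks. In *Allerton*, 2011.

[5] E. Akyol and M. Vasconcelos. Distributed learning over noisy communication networks. arXiv:2601.20723, 2026.

[6] R. Zhang, A. F. Cooper, and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. In *NeurIPS*, 2020.

[7] Learning with erasures. arXiv:2612.39885.

[8] J. R. Marden, H. P. Young, and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.*, 52, 2014.

[9] A. Menon and J. S. Baras. A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization. In *IEEE CDC*, 2013.

[10] T. M. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 40, 1969.

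[11] T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2023.

[12] A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. In *STOC*, 1983.

[13] M. Axenovich, Y. Person, and S. Puzynina. A regularity lemma and twins in words. *J. Combin. Theory Ser. A*, 120, 2013.

[14] M. Banterle, C. Grazian, A. Lee, and C. P. Robert. Accelerating Metropolis-Hastings algorithms by delayed acceptance. *Found. Data Sci.*, 1, 2019.

[15] R. Holley and D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.*, 115, 1988.

[16] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*, 2nd ed., Chapter 2. Wiley, 1990.

## Appendix

### Proof of Proposition 1

Let $T=\lceil(1+\varepsilon)n\ln n/q_*\rceil$. By (1), every move changes $f$ by at least $1/2$ in absolute value. Both algorithms therefore accept a decreasing move with probability at most $e^{-\beta/2}=n^{-2}$. With probability $1-o(1)$, no such move is accepted in the first $T$ slots.

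On this event, a leaf is on from its first pick onward. Once all leaves of a star are on, the next complete reception at its hub makes the star optimal, and it remains so. It thus suffices that every leaf is picked, and its hub afterwards has a complete reception, by slot $T$.

For one leaf, this waiting time is a sum of two independent geometric variables with parameters $1/n$ and $q_*/n$. It exceeds $T$ with probability at most

$$
\mathbb P\{\mathrm{Bin}(T,q_*/n)\le1\}=O(n^{-1-\varepsilon}\ln n).
$$

A union bound over the leaves completes the proof. ∎

### Proof of Theorem 1

We first prove two lemmas about general time-varying chains. Fix integers $d\ge2$ and $\sigma\ge1$ and a number $\eta\in(0,1)$. Put

$$
m=\Big\lceil\frac{4\sigma+2}{\eta}\Big\rceil,\qquad H=\sigma^2m^2,\qquad c=\exp\big(-(2d\sigma^2+1)m^H\big).
$$

Let $Z(0),\dots,Z(T)$ be a Markov chain on an ordered set of $\sigma$ states, with a fixed initial state. Suppose that its probability of moving from $a$ to $a'\ne a$ in slot $t$ satisfies

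$$
p_t(a,a')=\sum_{j=1}^d p_{t,j}(a,a'),\qquad p_{t,j}\ge0,\qquad \sum_{a'\ne a}p_t(a,a')\le\rho\le\tfrac12 .\tag{2}
$$

Append at most $m^H$ idle slots so that the horizon $T'$ is a positive multiple of $m^H$. For $0\le k\le H$, cut the horizon into $m^k$ equal *intervals of level $k$*. An interval of level $k<H$ contains $m$ intervals of level $k+1$, which we call its *children*. For each interval $I$, define directed graphs on the states by

$$
G_{I,j}=\Big\{(a,a'):\ a\ne a',\ \sum_{t\in I}p_{t,j}(a,a')\ge1\Big\},\qquad G_I=\bigcup_{j=1}^d G_{I,j}.
$$

Let $\chi_j=(G_{I,j})_I$, and call $\chi=(\chi_1,\dots,\chi_d)$ the *signature*. There are at most $2m^H$ intervals. Hence there are at most $2^{2d\sigma^2m^H}$ signatures, whatever $T$ and $\rho$ are.

**Lemma 1.** There is a state $\omega$, determined by the signature and the initial state, such that $\mathbb P\{Z(T)=\omega\}\ge c\,e^{-\eta\rho T}$.

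*Proof.* **Choice of scale.** If $J$ is a child of $I$, then $G_J\subseteq G_I$. Let $\mu_k$ be the average number of edges of $G_I$ over level $k$. Then $\sigma^2\ge\mu_0\ge\dots\ge\mu_H\ge0$. So there is a least $k<H$ with

$$
\mu_k-\mu_{k+1}\le\sigma^2/H=m^{-2}.
$$

Call an interval $I$ of level $k$ *regular* if $G_J=G_I$ for all its children $J$. A child with $G_J\ne G_I$ has lost at least one edge, so there are at most $m^{k+1}m^{-2}$ such children. Hence at most a fraction $1/m$ of the intervals of level $k$ are irregular.

**Choice of target.** For irregular $I$, put $\phi_I(a)=a$. For regular $I$, let $\phi_I(a)$ be the least state that is reachable from $a$ in $G_I$ and lies in a *closed class*, that is, a strongly connected component with no outgoing edge. Such a state exists because the graph is finite. Let $\omega$ be the result of applying the maps $\phi_I$ of level $k$ to the initial state in time order. It depends only on the signature and the initial state.

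**Cost of one interval.** We use $1-u\ge e^{-2u}$ for $0\le u\le\frac12$. From any state, the chain stays put throughout an interval $J$ with probability at least $e^{-2\rho|J|}$.

Next, suppose that $(a,a')\in G_J$ and the chain enters $J$ in state $a$. The probability that its only move during $J$ is $a\to a'$ is at least

$$
\sum_{t\in J}p_t(a,a')\,(1-\rho)^{|J|}\ge e^{-2\rho|J|}.
$$

Now let $I$ be regular, let the chain enter $I$ in state $a$, and let $C$ be the closed class containing $\phi_I(a)$. We require three things.

1. During the first $\sigma$ children, the chain follows a shortest path of $G_I$ from $a$ to $\phi_I(a)$. It uses one edge per child and then stays put. By regularity, this has probability at least $e^{-2\sigma\rho|I|/m}$.
2. During the next $m-2\sigma$ children, it stays in $C$. Leaving $C$ requires a pair outside $G_I$. So in slot $t$ it has probability at most $\lambda_t=\min\{\frac12,\sum p_t(a',a'')\}$, where the sum is over distinct states with $(a',a'')\notin G_I$. Each such pair has total probability less than $d$ over $I$, so $\sum_{t\in I}\lambda_t\le d\sigma^2$. The requirement thus has probability at least $e^{-2d\sigma^2}$.
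3. During the last $\sigma$ children, it moves from its current state in $C$ to $\phi_I(a)$, as in step 1. This has probability at least $e^{-2\sigma\rho|I|/m}$.

In irregular intervals, whose total length is at most $T'/m$, we require the chain to stay put. The Markov property gives

$$
\mathbb P\{Z(T)=\omega\}\ge\exp\Big(-\frac{(4\sigma+2)\rho T'}{m}-2d\sigma^2m^k\Big)\ge c\,e^{-\eta\rho T}.\qquad∎
$$

We use the following form of **Gallai's theorem** [16]. For all positive integers $D$ and $M$ there is an $L$ such that every $M$-coloring of $\{0,\dots,L\}^D$ contains points $z,\ z+\lambda\mathbf e_1,\ \dots,\ z+\lambda\mathbf e_D$ of one color, for some integer $\lambda\ge1$.

**Lemma 2.** There is an $R=R(d,\sigma,\eta)$ with the following property. Let $Z^y$, for $y\in\{0,\dots,R\}^d$, be chains satisfying (2), with a common state set, initial state, $T$ and $\rho$. Suppose that $p^y_{t,j}$ does not depend on $y_j$. Then there are $y^+$ and $y^-$ with $|y^+|=R>|y^-|$, and a state $\omega$, such that

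$$
\mathbb P\{Z^{y}(T)=\omega\}\ge c\,e^{-\eta\rho T}\qquad\text{for both }y=y^+\text{ and }y=y^-.
$$

*Proof.* Take $L$ from Gallai's theorem with $D=d-1$ and $M=2^{2d\sigma^2m^H}$, and put $R=(d-1)L$. Color $z\in\{0,\dots,L\}^{d-1}$ by the signature of the chain with $y=(z,R-|z|)$. Let $z$ and $\lambda$ be as in the theorem, and put

$$
y^-=(z,\ R-|z|-\lambda).
$$

The last entry is nonnegative, since $z+\lambda\mathbf e_1$ lies in the cube. The $d$ vectors $y^-+\lambda\mathbf e_j$, for $1\le j\le d$, are exactly those attached to the monochromatic points. They have sum $R$ and a common signature $\chi$. Let $y^+$ be one of them.

Since $\chi_j(y)$ does not depend on $y_j$,

$$
\chi_j(y^-)=\chi_j(y^-+\lambda\mathbf e_j)=\chi_j\qquad\text{for every }j.
$$

Thus $y^-$ and $y^+$ have the same signature, and Lemma 1 applies to both with the same $\omega$. ∎

We now prove the theorem. Put

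$$
\alpha=\varepsilon/4,\qquad \eta=\alpha/(d+1),\qquad \sigma=(2s)^{d+1},
$$

and take $R$ from Lemma 2. Draw the $B$ loss vectors independently and uniformly from $\{0,\dots,R\}^d$. Fix a slot $T\le n\ln n/(q_*+\varepsilon)$.

**One star.** Let $b\le\alpha B$. Condition on the loss vectors, pick times and trajectories of stars $1,\dots,b-1$. Call a slot *free* if none of these stars is picked in it. Stars do not interact, so star $b$ is picked in each free slot independently with probability

$$
\theta=\frac1{B-b+1}\le\frac{d+1}{(1-\alpha)n}.
$$

For large $B$ we have $\theta\le\frac12$. The loss vector $y$ of star $b$ is still uniform.

In a free slot, the hub of star $b$ is picked and has a complete reception with probability $u=\theta q_*/(d+1)$. Let $E$ be the event that this does not happen up to slot $T$. Then $E$ is independent of $y$ and has probability at least $(1-u)^T$.

Given $E$, the picks and delivered sets of different slots are still independent. So given $E$ and $y$, the joint state of star $b$ is a Markov chain on $\sigma$ states. In any slot it moves with probability at most $(\theta-u)/(1-u)\le\theta$.

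Its transition probabilities are sums of terms, one for each leaf and one for each set $S\ne[d]$ delivered to the hub. By (1), the term of leaf $j$ depends on $y$ only through $y_j$, and the term of $S$ only through $(y_j)_{j\in S}$. Since $d\ge2$, every term ignores some coordinate. Assign each term to one coordinate that it ignores. This gives the hypothesis of Lemma 2 with $\rho=\theta$.

The optimal hub is off for $y^+$ and on for $y^-$. So the state $\omega$ of Lemma 2 is wrong for one of these two vectors. Star $b$ is therefore not optimal in slot $T$ with conditional probability at least

$$
\frac{c}{(R+1)^d}\,(1-u)^T e^{-\eta\theta T}.
$$

We have $1-u\ge e^{-u-u^2}$, and $u^2T\le1$ for large $B$. Moreover,

$$
(u+\eta\theta)T\le\frac{(q_*+\alpha)\ln n}{(1-\alpha)(q_*+\varepsilon)}\le\frac{q_*+\varepsilon/4}{q_*+\varepsilon/2}\,\ln n\le\Big(1-\frac\varepsilon6\Big)\ln n .
$$

The conditional probability is thus at least $c'n^{-1+\varepsilon/6}$, where $c'>0$ depends only on $d$, $s$ and $\varepsilon$.

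**All stars.** Applying this bound for $b=1,\dots,\lfloor\alpha B\rfloor$ in turn gives

$$
\mathbb P\{X(T)\in\mathcal X^*\}\le\exp\big(-c'\lfloor\alpha B\rfloor\,n^{-1+\varepsilon/6}\big).
$$

There are at most $1+n\ln n/\varepsilon$ values of $T$. For $B\ge B_0(d,s,\varepsilon)$, the sum of these bounds is at most $\exp(-n^{\varepsilon/7})$. This holds on average over the network, and hence for some network in $\mathcal F(B,R)$. ∎

### Proof of Theorem 2

Fix the objectives. Let $Q_i$ and $Q_i'$ be the probabilities that the set delivered to link $i$ contains $A_i$ and $A_i'$, respectively. Both are positive. Since $e^{\beta(t)D}=t^{o(1)}$, the cap at $1$ in Algorithm 1 is inactive for large $t$.

Let $x_i=0$, let $\mathbf x'$ be $\mathbf x$ with link $i$ switched on, and put $D_j=f_j(\mathbf x')-f_j(\mathbf x)$. For large $t$,

$$
P_t(\mathbf x,\mathbf x')=\frac{Q_i}{n\sqrt t}\,e^{\beta(t)(D_i+\sum_{j\in A_i}D_j)},\qquad
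P_t(\mathbf x',\mathbf x)=\frac{Q_i'}{n\sqrt t}\,e^{-\beta(t)\sum_{j\in A_i'}D_j}.
$$

By locality, their ratio is $(Q_i/Q_i')\,e^{\beta(t)(f(\mathbf x')-f(\mathbf x))}$. So $P_t$ is reversible with respect to

$$
\pi_t(\mathbf x)\propto e^{\beta(t)f(\mathbf x)}\prod_i(Q_i/Q_i')^{x_i},
$$

and $\pi_t(\mathcal X^*)\to1$.

For adjacent configurations, $\pi_t(\mathbf x)P_t(\mathbf x,\mathbf x')=t^{-1/2+o(1)}$. Any two configurations are joined by at most $n$ switches. Hence every function $\psi$ satisfies

$$
\operatorname{Var}_{\pi_t}(\psi)\le n^2\max_{\mathbf x\sim\mathbf x'}\big(\psi(\mathbf x)-\psi(\mathbf x')\big)^2\le t^{1/2+o(1)}\,\mathcal E_t(\psi,\psi),
$$

where $\mathcal E_t$ is the Dirichlet form of $P_t$. For large $t$, the spectral gap is therefore at least $t^{-2/3}$. The eigenvalues are also nonnegative, because $P_t(\mathbf x,\mathbf x)\ge\frac12$.

Let $\nu_t$ be the law of $X(t)$, and put $v_t=\sum_{\mathbf x}\nu_t(\mathbf x)^2/\pi_t(\mathbf x)-1$. Since $\beta(t)-\beta(t-1)=O(1/t)$, we have $\pi_{t-1}\le(1+C/t)\,\pi_t$ for some constant $C$. For large $t$ it follows that

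$$
v_t\le(1-t^{-2/3})\Big[\Big(1+\frac Ct\Big)v_{t-1}+\frac Ct\Big]\le\Big(1-\tfrac12t^{-2/3}\Big)v_{t-1}+\frac Ct .
$$

Because $\sum_t t^{-2/3}=\infty$ and $1/t=o(t^{-2/3})$, this gives $v_t\to0$. Hence $\nu_t(\mathcal X^*)\to1$. ∎

### Proof of Theorem 3

Each network in this proof is a single star. Every link $j$ outside the star has $f_j=Kx_j$.

Suppose first that some link $i$ has a neighbor $j$ that lies in no deliverable set. Take $K=3$, hub $i$ and $r=1$, with the two loss vectors $0$ and $2\mathbf e_j$. The views of link $i$ are the same in both networks and do not depend on the other power levels. So $x_i(t)$ has the same law in both, while its optimal value differs. The theorem holds with $c_0=\frac12$.

From now on, assume that every neighbor of every link lies in some deliverable set.

**The networks.** Let $h$ be the largest number of deliverable sets of any link. List those of link $i$ as $S_{i,1},\dots,S_{i,h}$, with repetition if needed. Define the *blind spots* $U_{i,k}=N_i\setminus S_{i,k}$. Since $i$ is not two-covered,

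$$
U_{i,k}\cap U_{i,k'}\ne\emptyset\qquad\text{for all }k,k'.\tag{3}
$$

Put $K=2h^3$. For an integer $r\in[h^2,K]$, let $\delta_r=\lfloor r/h\rfloor+1$. Then

$$
(h-1)\delta_r<r<h\delta_r,\qquad K-(h-1)\delta_r\ge h^2.\tag{4}
$$

Indeed, $(h-1)\delta_r\le r-r/h+h-1<r$, and $(h-1)\delta_r\le(h-1)(2h^2+1)\le K-h^2$.

A *placement* for link $i$ uses $h$ tokens. Token $k$ is either put on a member of $U_{i,k}$ or left out. Given $i$, an integer $r\in[h^2,K]$ and a placement, form the star with hub $i$, value $r$ and losses

$$
y_j=\delta_r\cdot(\text{number of tokens on }j).
$$

No neighbor lies in every blind spot, so $y_j\le(h-1)\delta_r<K$. Let $\mathcal G$ be the set of all these networks. By (4), each has a unique optimum. In it, all links other than the hub are on, and the hub is off exactly when all $h$ tokens are placed.

**Lemma 3.** Every view that can occur in any configuration of a member of $\mathcal G$ can also occur in the optimal configuration of some member of $\mathcal G$.

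*Proof.* Consider a view of link $i$ with $S=S_{i,k}$, and put $r=|\Delta_i|$.

If $i$ is the hub, then $r$ is its value and $|\Delta_j|=x_jy_j$. These are the losses of the placement obtained by removing the tokens from silent leaves. If $i$ is not the hub, then $r$ is an integer in $[h^2,K]$ by (1) and (4), and all reports are zero. These are the losses of the empty placement.

In both cases, $(|\Delta_j|)_{j\in S}$ agrees with the losses of a placement for hub $i$ and value $r$. The signs in the view are determined by $x_i$.

Remove all tokens that lie outside $S$. Token $k$ is now left out, because $U_{i,k}$ is disjoint from $S$. If $x_i=1$, use this placement, whose optimal hub is on. If $x_i=0$, use (3) to put every left-out token $k'$ on a member of $U_{i,k'}\cap U_{i,k}$. The losses on $S$ do not change, and the optimal hub is now off. In either case the given view occurs at the optimum. ∎

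**The error cannot vanish.** Fix a memoryless rule. Let $a_t$ be its largest switching probability in slot $t$, over the finitely many views that can occur in $\mathcal G$. Let $\underline q$ be the least positive $q_{i,S}$. Put

$$
e_t(g)=\mathbb P_g\{X(t)\notin\mathcal X^*\},\qquad E_t=\sum_{g\in\mathcal G}e_t(g).
$$

To enter the optimum from another configuration, one particular link must be picked and must switch. So every $g\in\mathcal G$ satisfies

$$
e_t(g)\ge(1-a_t/n)\,e_{t-1}(g).
$$

By Lemma 3, a view attaining $a_t$ occurs at the optimum of some $g'\in\mathcal G$. That network leaves its optimum in slot $t$ with probability at least $\underline q\,a_t/n$. Since $1-e_{t-1}(g')\ge1-E_{t-1}$, we obtain

$$
E_t\ge\Big(1-\frac{a_t}n\Big)E_{t-1}+\frac{\underline q\,a_t}n\,(1-E_{t-1})
=(1-\kappa_t)E_{t-1}+\kappa_t\,\frac{\underline q}{1+\underline q},
$$

where $\kappa_t=(1+\underline q)a_t/n$. A link that is not two-covered has a neighbor, so $n\ge2$ and $\kappa_t\in[0,1]$.

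The initial configuration is the same in all members of $\mathcal G$, and two members have different optima. Hence $E_0\ge1$. By induction, $E_t\ge\underline q/(1+\underline q)$ for all $t$. This proves the first claim with $c_0=\underline q/(2|\mathcal G|)$.

For the second claim, let $i$ be a link that is not two-covered, and carry out the above constructions for hub $i$ only. Replace (1) by $f_i=rx_i$ and $f_j=K-y_jx_i$ for $j\in N_i$, and set all other objectives to zero. Optimality and the views of link $i$ now depend on the configuration only through $x_i$. Both cases of the proof then apply to the process $x_i(t)$, with $a_t$ taken over the views of link $i$. ∎
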